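# A Dormant Signal Can Make Fictitious-Play Learning Fail Almost Surely Just Above the Optimal Honeypot Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** In honeypot signaling games for Cyber–Physical Systems (CPSs), it has been proposed to fix the honeypot ratio near its optimum and let fictitious play find the equilibrium. The proposed rule is *on-path*: the defender estimates each attack probability from the rounds in which that signal was sent. This paper asks whether the rule still works when a third, dormant liveness level is available, which is free and not worth attacking. Above an explicit ratio $p^*$, which is optimal when maintenance is cheap enough, the game has a unique equilibrium and normal-form fictitious play converges to it. We prove that the on-path rule, with fixed tie-breaking, fails with probability one when the two active signaling costs are small and comparable, as specified by explicit inequalities. For every sufficiently small $\delta>0$ and every initialization, at ratio $p^*+\delta$ both empirical attack frequencies exceed their equilibrium values by a fixed amount infinitely often. The network utility of the empirical strategies likewise falls short by a fixed amount infinitely often. Neither amount shrinks with $\delta$.

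## I. Introduction

Honeypots protect a CPS by making its operational nodes risky to attack. Their value depends on how many are deployed and how well they imitate normal nodes, and both choices have been studied with game theory [2].

Xu, Chen, Wang, Cheng and Hu [1] model these choices by a signaling game with two liveness levels, in which normal nodes follow a fixed strategy $\gamma$. They show that the optimal honeypot ratio is a threshold between equilibrium regimes. They recommend moving the ratio off the threshold by a small $\delta$ and learning the equilibrium by fictitious play.

Two learning processes appear in [1]. The convergence argument applies Berger's theorem for $2\times n$ games [3] to the normal form, where the attacker's whole contingent plan is observed in each round. The algorithm itself observes only the reply to the signal that was sent. A level is therefore sampled faster while the honeypots use it. We ask whether this difference matters once honeypots may also stay dormant. That option is natural just above the threshold, where a few honeypots are not needed for deterrence.

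Existing theory suggests convergence, because the enlarged game has the best responses of a zero-sum game. Zero-sum fictitious play approaches the equilibrium set [4], also under vanishing errors, certain asynchronous schedules and realization-weighted extensive-form updates [5]–[7]. Recent negative results concern its speed [8] and its motion within a non-singleton equilibrium set [9]. The classical failures occur in games that are not zero-sum [10], [11]. The closest mechanism is that of Banchio and Mantegazza [13], who show that unequal learning rates across actions let constant-step Q-learners sustain collusive cycles. The standard probability-zero theorem [12] needs a smooth drift with a linearly unstable rest point, and does not apply to the discontinuous dynamics here.

The contributions of this paper are the following.

1. The equilibrium of the three-level game above the threshold $p^*$ is derived, with a condition under which $p^*$ is the optimal ratio.
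2. For small and comparable signaling costs, on-path fictitious play with fixed tie-breaking is proved to fail almost surely at every ratio slightly above $p^*$. The recurring error and utility loss are bounded below independently of $\delta$.
3. An exact time-reversal inequality is established for the learning process. It is used to show that the two active levels cannot keep taking turns near the equilibrium.

The proof borrows three ideas: fluid limits as a test of instability [14], the piecewise linear energy of zero-sum fictitious play [15], and the comparison of forward and reversed paths behind the integral fluctuation theorem [16].

Section II gives the model and Section III its equilibrium. Section IV proves the non-convergence theorem, Section V gives an example, and Section VI concludes.

**Table I. Summary of notation**

| Notation | Meaning |
|---|---|
| $p,\ \gamma_i$ | Honeypot ratio; probability that a normal node sends level $i$ |
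| $r_i,\ d_i$ | Reward of an attacked honeypot; damage to an attacked normal node |
| $c_i,\ c_a,\ \beta$ | Signaling, attack and maintenance costs |
| $a_i=c_i/r_i$ | Equilibrium attack probability at an active level |
| $N_i,\ K_i$ | Numbers of signals $i$ and of attacks on them |
| $\overline U_{net}$ | Network average utility |

## II. Signaling Game Model

### A. Types, Messages, Actions, and Beliefs

A node is a honeypot ($\theta_1$) with probability $p\in(0,1)$ and a normal node ($\theta_2$) otherwise. It sends a level $i\in\{0,1,2\}$. Level 0 is dormant, and the *active* levels 1 and 2 are the low and high signals of [1]. A normal node sends $i$ with a fixed probability $\gamma_i>0$, and a honeypot with probability $\sigma_D(i\mid\theta_1)$. The attacker sees the level, applies Bayes' rule, and attacks with probability $z_i=\sigma_A(A\mid i)$.

### B. Utility Functions

A honeypot at level $i$ pays $\beta+c_i$, where $\beta>0$, and gains $r_i\ge0$ if attacked. A normal node loses $d_i\ge0$ if attacked. An attack gives the attacker $-r_i-c_a$ against a honeypot and $d_i-c_a$ against a normal node. Abstaining gives zero. We assume
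$$c_0=0,\quad d_0<c_a,\qquad 0<c_i<r_i,\quad d_i>c_a\quad(i=1,2).$$
The game of [1] is obtained by deleting level 0 and setting $c_1=0$.

### C. Equilibrium Concept

As in [1], a *$\gamma$-PBNE* is a profile in which the honeypot and the attacker respond optimally to each other, with Bayesian beliefs and $\gamma$ held fixed. Let $y_i=p\,\sigma_D(i\mid\theta_1)/(1-p)$. Attacking level 0 is strictly dominated, so $z_0=0$. The network average utility, which is the defender's payoff per normal node, is then
$$\overline U_{net}=-\frac{\beta p}{1-p}+\sum_{i=1}^2\big[y_i(r_iz_i-c_i)-\gamma_id_iz_i\big].\tag{1}$$

## III. Equilibrium Analysis and Optimal Defense Strategy

For $i=1,2$ define
$$y_i^*=\gamma_i\frac{d_i-c_a}{r_i+c_a}<\frac{\gamma_id_i}{r_i},\qquad p^*=\frac{y_1^*+y_2^*}{1+y_1^*+y_2^*}.\tag{2}$$

**Theorem 1.** For $p>p^*$ the unique $\gamma$-PBNE has $y_i=y_i^*$ and $z_i=a_i$ for $i=1,2$. Its utility is
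$$U^*(p)=-\frac{\beta p}{1-p}-\sum_{i=1}^2\gamma_id_ia_i.$$
If $\beta y_i^*\le\gamma_id_i(1-a_i)$ for $i=1,2$, then no $\gamma$-PBNE at any ratio has utility above $U^*(p^*)$.

*Proof.* Attacking an active level $i$ is strictly optimal when $y_i<y_i^*$, and abstaining is strictly optimal when $y_i>y_i^*$. In the latter case the honeypot would prefer level 0. Hence $y_i\le y_i^*$ in every equilibrium.

If $p>p^*$, it follows that $y_0>0$. Level 0 is then optimal, so $z_i\le a_i<1$. This forces $y_i=y_i^*>0$ and therefore $z_i=a_i$. Conversely, this profile is an equilibrium.

For general $p$, write (1) as
$$-\beta y_0+\sum_{i=1}^2\big[y_i(r_iz_i-c_i-\beta)-\gamma_id_iz_i\big].$$
In equilibrium, either $y_i=y_i^*$ and $z_i\ge a_i$, or $z_i=1$. In the first case the bracket decreases in $z_i$ by (2), so it is at most $-\beta y_i^*-\gamma_id_ia_i$. In the second case it is affine in $y_i\in[0,y_i^*]$, and the hypothesis gives the same bound at $y_i=0$. Summing proves the claim. ∎

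**Remark 1.** After attacks on level 0 are deleted, both players have the same best responses as in the zero-sum game with payoff $\sum_{i=1}^2[y_i(r_iz_i-c_i)-y_i^*r_iz_i]$. Fictitious play approaches the equilibrium set in every finite zero-sum game [4]. Thus normal-form fictitious play finds the equilibrium of Theorem 1 for every $p>p^*$.

## IV. Fictitious Play Learning for the Signaling Game

### A. On-Path Fictitious Play

Let $p=p^*+\delta$ and $b_i=(1-p)\gamma_i$. For $i=1,2$ put
$$x_i=(1-p)y_i^*,\qquad q_i=b_i+x_i,\qquad \rho_i=\frac{b_i}{b_i+p}.$$
Then $p-x_1-x_2=(1+y_1^*+y_2^*)\delta$. The following is Algorithm 1 of [1], with three levels and a fixed rule for ties.

> **Algorithm 1.** In round $t=1,2,\dots$:
>
> 1. Draw the type afresh. A normal node sends a level according to $\gamma$. A honeypot sends the lowest level maximizing $r_i\hat\sigma_A(A\mid i)-c_i$.
> 2. Update the signal counts and set $\hat\sigma_D(i\mid\theta_1)=(N_i/t-b_i)/p$. The attacker uses the positive parts of these estimates in Bayes' rule, and attacks if this is strictly profitable.
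> 3. Update the attack counts and set $\hat\sigma_A(A\mid i)=K_i/N_i$. Until level $i$ has appeared, this estimate keeps an arbitrary initial value.

Level 0 is never attacked. An active signal $i$ in round $t$ is attacked exactly when $N_i/t<q_i$. All levels appear after an almost surely finite time, and we consider only later rounds.

Throughout, $\{i,j\}=\{1,2\}$. We assume that at $p=p^*$, for both choices of $(i,j)$,
$$\frac{c_jb_j}{q_j}<\frac{c_i(b_i+p)}{q_i},\tag{C1}$$
$$\frac{(r_j-c_j)q_i}{c_iq_j}>1+\frac{(b_i+p)\ln\rho_j}{b_j\ln\rho_i}.\tag{C2}$$

**Remark 2.** The numbers $p^*,b_i,q_i,\rho_i$ do not depend on $c_1,c_2$. Condition (C1) places $c_2/c_1$ in a nonempty open interval, and (C2) holds when both costs are small. So every choice of the other parameters admits an open set of such costs. Multiplying the two instances of (C2) gives $\bar a:=1-a_1-a_2>0$.

### B. Non-Convergence Analysis

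After $t$ rounds define, for $i=1,2$,
$$S_i=N_i+1-q_i(t+1),\quad V_i=r_iK_i-c_iN_i,\quad u_i=V_i/N_i,\quad W_i=tu_i.$$
The next signal $i$ is attacked exactly when $S_i<0$, and $u_i$ is the estimated payoff of level $i$. Set $u_0=W_0=0$ and
$$M=\max(W_0,W_1,W_2),\quad Z=S_1+S_2,\quad |S|=|S_1|+|S_2|,\quad G=|S|+2M-W_1-W_2.$$

The *leader* $\ell$ is the level a honeypot would send next. The next signal equals $m$ with probability $\pi_m=b_m+p\mathbf 1\{\ell=m\}$. Let $I_m$ be the indicator of that event, and let $\xi_i=r_i\mathbf 1\{S_i<0\}-c_i$. Then
$$\Delta S_i=I_i-q_i,\qquad \Delta V_i=\xi_iI_i,\qquad \Delta u_i=\frac{(\xi_i-u_i)I_i}{N_i+1}.\tag{3}$$
Let $\mathcal N_\varepsilon$ be the set of states with $t\ge1/\varepsilon$, $|S_i|\le\varepsilon t$ and $|u_i|\le\varepsilon$ for $i=1,2$. In this neighbourhood of the equilibrium,
$$\Delta W_i=\xi_iI_i/q_i+O(\varepsilon).\tag{4}$$

The *noise* consists of the six martingales whose increments are $I_i-\pi_i$ multiplied by $1$, $\xi_i$ or $\xi_i\mathbf 1\{\ell=i\}$. Unless stated otherwise, positive constants $c,C$ and $O(\cdot)$ terms are uniform over small $\varepsilon$ and $\delta$.

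A *handover* is a round in which the lead passes directly from one active level to the other. The state at a handover means the state just after it. In $\mathcal N_\varepsilon$ that state has $G=|S|+O(1)$.

The first lemma identifies states from which the play is driven away.

**Lemma 1.** There are $\zeta,\eta\in(0,1/4)$ and $\varepsilon_1,\delta_1>0$ with the following property. Call a state *critical* if $G-|S|\le|S|^{1/2}$ and $S$ lies in one of the cones
$$\mathcal C_-=\{Z\le\zeta|S|\},\qquad \mathcal C_+=\{\min(S_1,S_2)\ge-\eta|S|\}.$$
For each $\delta\in(0,\delta_1]$ there is $R_1$ such that, from any critical state with $|S|\ge R_1$, the play leaves $\mathcal N_{\varepsilon_1}$ with probability at least $1/2$.

*Proof.* See Appendices A and B. ∎

The play could avoid critical states if the active levels kept taking turns. To exclude this, we score each handover from $i$ to $j$:

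- An *overtaking* is caused by a signal $j$ and scores $\ln(1/\rho_i)$.
- A *drop* is caused by a signal $i$ and scores $-\ln(1/\rho_j)$.

**Lemma 2 (Time reversal).** From any state, the total score $\Lambda$ of the next $T$ rounds satisfies
$$\mathbb E\,e^{\Lambda}\le\frac{(T+1)^4}{\min(\rho_1,\rho_2)}.$$

*Proof.* Let signals $m_1,\dots,m_T$ produce the values $Y_0,\dots,Y_T$ of $(N_1,N_2,K_1,K_2)$. This path has probability $P=\prod_k\pi_{m_k}(Y_{k-1})$. Put $\hat P=\prod_k\pi_{m_k}(Y_k)$.

The attack decision depends only on the time, the signal and the signal counts. Hence $Y_k$ and $m_k$ determine $Y_{k-1}$. Since $\sum_m\pi_m=1$, summing backwards shows that the paths with a given $Y_T$ have total $\hat P$-weight at most one. There are at most $(T+1)^4$ endpoints, so $\mathbb E[\hat P/P]\le(T+1)^4$.

A signal 0 leaves the leader unchanged, and an active signal $m$ can move the lead only to or from $m$. With the convention $\rho_0=1$, consider
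$$\frac{\pi_{m_k}(Y_k)}{\pi_{m_k}(Y_{k-1})}\cdot\frac{\rho_{\ell(Y_k)}}{\rho_{\ell(Y_{k-1})}}.$$
It equals 1 if the leader is unchanged or changes to or from level 0. For an overtaking it equals $\rho_j^{-1}\rho_j/\rho_i=1/\rho_i$, and for a drop it equals $\rho_i\rho_j/\rho_i=\rho_j$. Multiplying over $k$ gives $e^\Lambda=(\hat P/P)\,\rho_{\ell(Y_T)}/\rho_{\ell(Y_0)}$, and the bound follows. ∎

Start at a time $t_0$ in a state of $\mathcal N_\varepsilon$ with $G=R$. Call the next $\lfloor R^2\rfloor$ rounds the *window*, and let $J$ be the number of handovers in it. Let $\mathcal Q$ be the event that, throughout the window, the play stays in $\mathcal N_\varepsilon$, $G>R/2$, and no handover is at a critical state. For large $R$, every handover on $\mathcal Q$ has
$$Z>\zeta|S|,\qquad S_1S_2<0,\qquad \min(|S_1|,|S_2|)\ge cR.\tag{5}$$
The next two lemmas bound $J$ in incompatible ways.

**Lemma 3.** There is $C_0>0$ such that $\Pr(\mathcal Q,\ J>C_0\ln R)=O(R^{-c})$ for all sufficiently small $\varepsilon,\delta$.

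*Proof.* See Appendix C. ∎

**Lemma 4.** For every $C_0>0$, $\Pr(\mathcal Q,\ J\le C_0\ln R)=O(R^{-1})$ for all sufficiently small $\varepsilon,\delta$.

*Proof.* See Appendix D. ∎

**Theorem 2 (Almost sure non-convergence).** Assume (C1) and (C2). There are $\varepsilon_0,\delta_0>0$ such that, for every $\delta\in(0,\delta_0]$ and every initialization, Algorithm 1 at $p=p^*+\delta$ satisfies, with probability one,
$$\limsup_{t\to\infty}\ \min_{i=1,2}\big(\hat\sigma_A^t(A\mid i)-a_i\big)\ge\varepsilon_0,\tag{6}$$
$$\liminf_{t\to\infty}\ \overline U_{net}(\hat\sigma_D^t,\hat\sigma_A^t)\le U^*(p)-\varepsilon_0.\tag{7}$$
In particular, the play converges to the unique $\gamma$-PBNE with probability zero.

*Proof.* Fix $\varepsilon\le\varepsilon_1$ and $\delta_0\le\delta_1$ so small that Lemmas 3 and 4 give $\Pr(\mathcal Q)\le CR^{-c}$.

**Step 1: The play is outside $\mathcal N_\varepsilon$ infinitely often.** Fix $\delta$, and take $R_2\ge3R_1$ large, with $\sum_{k\ge0}C(2^kR_2)^{-c}\le1/2$. From a state with $G\ge R_2$, open a window, and open a new one whenever $G$ has halved. With probability at least $1/2$, the play leaves $\mathcal N_\varepsilon$, reaches a critical state with $|S|\ge R_1$, or reaches a state with $G<R_2$.

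From a state with $G<R_2$, a run of $n$ signals 0 has probability at least $b_0^n$. It lowers $S_i$ by $nq_i$ and multiplies $G-|S|$ by $(t+n)/t$. For a fixed large $n$ and all $t\ge n$, it produces a critical state with $|S|\ge R_1$.

By Lemma 1, the probability of leaving $\mathcal N_\varepsilon$ from any late state is therefore at least $b_0^n/4$. Lévy's zero–one law shows that staying in $\mathcal N_\varepsilon$ from some time on has probability zero.

**Step 2: Both attack frequencies are too high infinitely often.** We claim that, for some $\varepsilon_2>0$ and all small $\delta$, almost surely infinitely many handovers have $\min(u_1,u_2)\ge\varepsilon_2$.

Almost surely the noise is $o(t)$. Then $N_i\ge b_it/2$ eventually, and $|u_1-u_2|=O(1/t)$ at handovers. If the claim fails, Step 1 provides $\delta_n\to0$, trajectories, and times $t_n\to\infty$ with the following properties. The state at $t_n$ is outside $\mathcal N_\varepsilon$. For $t\ge t_n$, the noise is at most $t/n$ and every handover has $|u_1|,|u_2|\le2/n$.

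Start $(S,V_1/q_1,V_2/q_2)$ at time $t_n$, divide space and time by $t_n$, and pass to a locally uniform limit. The limit starts at a nonzero point. It has $Z\le0$ throughout, because the drift of $Z$ is at most $p-x_1-x_2\to0$.

By (3), the limit obeys (F1) and (F2) of Appendix A. An active leader has $V_i>0$, level 0 leads only when $V_1,V_2\le0$, and in the limit handovers occur only at $V_1=V_2=0$. So Lemma 6 applies and makes $Z$ eventually positive, a contradiction. Since $\hat\sigma_A(A\mid i)-a_i=u_i/r_i$, this proves (6).

**Step 3: The utility loss.** With $\hat y_i=(N_i/t-b_i)/(1-p)$, equation (1) gives
$$\overline U_{net}(\hat\sigma_D^t,\hat\sigma_A^t)-U^*(p)=\sum_{i=1}^2u_i\Big(\hat y_i-\frac{\gamma_id_i}{r_i}\Big).$$
At the handovers of Step 2, $u_1=u_2+o(1)\ge\varepsilon_2$. Also $\hat y_1+\hat y_2\le y_1^*+y_2^*+O(\delta)+o(1)$. The strict inequality in (2) now gives (7), after decreasing $\delta_0$ and $\varepsilon_0$. ∎

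## V. Illustrative Example

Take the rewards, damages, attack cost and maintenance cost used in [1]:
$$(r_1,r_2)=(10,100),\quad(d_1,d_2)=(20,40),\quad c_a=10,\quad\beta=5.$$
Add a dormant level with $r_0=d_0=0$, let $\gamma=(0.1,0.45,0.45)$, and use the signaling costs $(c_1,c_2)=(1.5,2)$ in place of $(0,80)$. At the threshold,
$$p^*=\tfrac{153}{593}\approx0.258,\quad b_1=b_2=\tfrac{198}{593},\quad q_1=\tfrac{297}{593},\quad q_2=\tfrac{252}{593}.$$
The optimality condition of Theorem 1 holds. The equilibrium attack probabilities are $(0.15,0.02)$, and $U^*(p^*)\approx-3.45$.

Condition (C1) requires approximately $0.479<c_2/c_1<1.504$, which holds. The right side of (C2) is about $2.77$, and the two left sides are about $3.61$ and $77.0$. Hence Theorem 2 applies.

Formula (8) below shows the source of the instability. Once the oscillation between the active levels exceeds a neutral periodic orbit, each full cycle multiplies the excess by about $2.40$.

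## VI. Conclusion

With a dormant level and small, comparable signaling costs, on-path fictitious play almost surely fails to learn the equilibrium just above $p^*$, although normal-form fictitious play learns it. Reducing the perturbation $\delta$ does not make the error vanish.

The theorem makes no assertion about the two-level game of [1]. Conditions (C1) and (C2) are only shown to be sufficient, and $\varepsilon_0,\delta_0$ come from compactness and are not explicit. It remains open to describe the limit set of the play, and to treat a cheapest level that is itself worth attacking.

## Appendix

### A. Fluid Paths

Fluid paths use the parameters at $p=p^*$, so $p=x_1+x_2$. Write $s^\pm$ for positive and negative parts, and put
$$\varphi_i(s)=c_is^++(r_i-c_i)s^-,\qquad w_i=\frac{x_i(b_i+p)}{pq_i},\qquad \kappa_i=\frac{b_i(b_i+p)}{pq_i^2},$$
$$H=M-\sum_{i=1}^2w_iW_i+\sum_{i=1}^2\kappa_i\varphi_i(S_i).$$
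Since $b_i+p>q_i$, we have $w_1+w_2>1$.

A *fluid path* consists of Lipschitz functions $S_1,S_2,W_1,W_2$ on $[0,\infty)$, a constant $W_0\in[-\infty,\infty)$, and a measurable probability vector $(e_0,e_1,e_2)$, subject to the following conditions. The first three hold almost everywhere.

- **(F1)** $\dot S_i=pe_i-x_i$.
- **(F2)** $-c_i\le q_i\dot W_i/(b_i+pe_i)\le r_i-c_i$, with equality on the left where $S_i>0$ and on the right where $S_i<0$.
- **(F3)** $e_m=0$ where $W_m<M$, for $m=0,1,2$.
- **(F4)** $H$ is nondecreasing.

A finite $W_0$ is normalized to zero by shifting all the $W_m$. Fluid paths are uniformly Lipschitz. Their class is closed under locally uniform limits, because (F1)–(F3) are linear conditions on derivatives imposed on open sets. A *tie* is a time with $W_1=W_2=M$.

By (F1), $\dot Z=-pe_0\le0$. Put $\lambda_i^+=(r_i-c_i)(b_i+p)/q_i$ and $\lambda_i^-=c_i(b_i+p)/q_i$. While $e_i=1$:

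- $S_i$ rises and $S_j$ falls, both at rate $x_j$;
- $W_i$ has slope $\lambda_i^+$ or $-\lambda_i^-$;
- $W_j$ has slope $\rho_j\lambda_j^+$ or $-\rho_j\lambda_j^-$.

This cannot last forever, since $W_j$ would pass $W_i$.

**Lemma 5.** Let $\varepsilon_n,\delta_n\to0$ and $R_n,L_n\to\infty$. Take trajectories that stay in $\mathcal N_{\varepsilon_n}$ for $L_nR_n$ rounds, during which the noise varies by $o(R_n)$, and that start with $G=O(R_n)$. Subtract the initial $M$ from each $W_m$, and divide space and time by $R_n$. Then a subsequence converges locally uniformly to a fluid path.

*Proof.* Increments are bounded, so a subsequence converges. Let $e_m$ be the density of the limiting time during which $m$ leads. Then (3) and (4) give (F1)–(F3).

For (F4), use $\Delta M\ge\Delta W_\ell$ and the fact that $-\xi_i$ is a subgradient of $\varphi_i$ at $S_i$:
$$\Delta H\ge\sum_{i=1}^2\xi_i\Big[(\mathbf 1\{\ell=i\}-w_i)\frac{I_i}{q_i}-\kappa_i(I_i-q_i)\Big]-O(\varepsilon_n+\delta_n).$$
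Each bracket vanishes when $I_i$ is replaced by $\pi_i$, because
$$w_ib_i/q_i=\kappa_ix_i,\qquad(1-w_i)(b_i+p)/q_i=\kappa_i(p-x_i).$$
The sum is therefore a linear combination of noise increments. ∎

**Lemma 6.** Let $W_0=0$. Suppose a path starts at a nonzero point, satisfies (F1) and (F2), and has $e_i=0$ where $W_i<0$. Suppose that on each component of $\{M>0\}$ a single active level has $e_i=1$. Then the path is eventually periodic and has ties. On the periodic orbit, $S_1$ and $S_2$ range over intervals of a common length $s>0$, and $Z=\bar as$.

*Proof.* With $V_i=q_iW_i$, define
$$E_i=\varphi_i(S_i)+\frac{p-x_i}{b_i+p}V_i^++\frac{x_i}{b_i}V_i^-,\qquad s_i=\frac{E_i}{c_i(1-a_i)}.$$
On a component with $e_i=1$ we have $W_i\ge0$, so the component is bounded. On it $E_i$ is constant, and positive because $S_i$ moves. Hence the path reaches a nonzero point with $M=0$.

On every later component, the other function $W_j$ is convex and nonpositive at both ends, hence nonpositive throughout. So from then on $e_i=1$ where $W_i>0$, and $e_i=0$ where $W_i<0$. On both sets $\dot E_i=0$. Almost everywhere on $\{W_i=0\}$, (F2) forces $S_i=0$, so $E_i=0$. Thus $E_i$ is constant.

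If $s_i>0$, level $i$ alternates between two phases. In an *on-phase*, $W_i>0$ and $S_i$ rises from $-a_is_i$ to $(1-a_i)s_i$ in time $s_i/(p-x_i)=s_i/x_j$. In an *off-phase*, $S_i$ returns in time $s_i/x_i$.

An on-phase of $i$ lies within an off-phase of $j$, so $s_i\le s_j$. By symmetry $s_1=s_2=s>0$, and these phases coincide. Each change of phase is a tie with $Z=\bar as$. ∎

Let $\mathcal K$ be the convex cone spanned by $\nu^1=(1-a_1,-a_2)$ and $\nu^2=(-a_1,1-a_2)$.

**Lemma 7.** After a tie with $S\notin\mathcal K$, a fluid path has $M>W_0$, constant $Z$, and ties with arbitrarily large $|S|$.

*Proof.* **Case (i): $Z\ge0$.** After relabeling, $S=s\nu^1+h(1,-1)$ with $s=Z/\bar a$ and $h>0$. Then $S_2<0<S_1$, so level 2 takes the lead.

As $S$ moves from $s\nu^1$ to $s\nu^2$, $W_2$ rises and returns to its value, while $W_1$ falls and returns to its value. The next tie is therefore at $s\nu^2+h'(-1,1)$, where
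$$h'=h\,\frac{\lambda_2^++\rho_1\lambda_1^-}{\lambda_2^-+\rho_1\lambda_1^+}.\tag{8}$$

Let $D=\lambda_1^+\lambda_2^+-\lambda_1^-\lambda_2^-$, which is positive because $\bar a>0$. Between the two ties $M$ is concave and gains $(\lambda_2^+h-\lambda_2^-h')/x_1$, a positive multiple of $D$. The argument now repeats with the levels exchanged. In the product of the two ratios (8), the numerator exceeds the denominator by $(1-\rho_1\rho_2)D>0$. So $h$ grows geometrically.

**Case (ii): $Z<0$.** At every later time some $S_k$ is negative, so $\dot M\ge c$ almost everywhere on the set of ties.

Consider a tie $u$ followed by a tie-free interval. Just after $u$ we have $M>M(u)$. Let $v>u$ be the first time with a tie or with $M(v)=M(u)$. One level leads on $(u,v)$, so $v$ is finite. If $f_k$ is the fraction of $(u,v)$ on which $S_k<0$, then $f_1+f_2\ge1$. Hence $f_k-a_k\ge\bar a/2$ for some $k$, and
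$$M(v)\ge W_k(v)\ge M(u)+c(v-u).$$
Thus $v$ is a tie.

It follows that $M>W_0$ after the initial tie, and that $M\to\infty$ along ties. At a tie, $\sum_i\kappa_i\varphi_i(S_i)=H+(w_1+w_2-1)M$. This tends to infinity by (F4). ∎

### B. Proof of Lemma 1

Choose $\zeta\in(0,1/4)$ so that $\mathcal C_-\cap\mathcal K=\{0\}$. We first show that, for small $\eta$, every fluid path starting at a tie with $|S|=1$ and $S\in\mathcal C_-\cup\mathcal C_+$ satisfies one of the following.

- **(a)** It has a tie with $M>W_0$, $|S|>2$, $S_1S_2<0$ and $Z<\zeta|S|$.
- **(b)** $S(0)\notin\mathcal C_-$ and $M>W_0$ on $[0,1]$. On $[1/2,1]$ we have $S_1,S_2\ge0$ and $M<M(0)$, and neither level leads alone on any subinterval.

If $S(0)\in\mathcal C_-$, Lemma 7 gives (a). Steps 1–3 treat $\mathcal C_+$.

**Step 1.** Let $W_0=0$ and $\kappa=\sum_i\kappa_ic_i(1-a_i)/\bar a$. We show that (a) holds if at some time
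$$H>\kappa Z^+.\tag{9}$$
This inequality persists, since $H$ does not decrease and $Z$ does not increase. A later tie exists, for otherwise Lemma 6 would apply and produce one. At a tie with $S\in\mathcal K$, convexity gives $H\le\sum_i\kappa_i\varphi_i(S_i)\le\kappa Z$, because the last two expressions agree at $\nu^1$ and $\nu^2$. So the tie has $S\notin\mathcal K$, and Lemma 7 gives (a).

**Step 2.** Let $\Sigma_0=\{W_0=W_1=W_2=0,\ S_1,S_2\ge0,\ |S|=1\}$. We show that every fluid path from $\Sigma_0$ reaches (9).

Here $s_i=S_i(0)/(1-a_i)$ and $H(0)=\sum_i\kappa_ic_i(1-a_i)s_i$. Label the levels so that $t_1:=s_1/x_1\ge t_2:=s_2/x_2$. Level 1 is in an off-phase on $[0,t_1]$, during which level 2 conserves $E_2$ as in Lemma 6. Therefore
$$Z(t_1)\le-a_1s_1-a_2s_2+\min\{s_2,\ x_1(t_1-t_2)\}\le\bar a\min(s_1,s_2),$$
and the last inequality is strict if $s_1=s_2$. Also $H(0)\ge\kappa\bar a\min(s_1,s_2)$, strictly if $s_1\ne s_2$. So (9) holds at $t_1$.

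Since (9) is an open condition, compactness extends the conclusion to all fluid paths starting in some neighbourhood of $\Sigma_0$.

**Step 3.** Start at a tie with $S\in\mathcal C_+$ and, say, $S_1\ge1/2$. Put $\Gamma=W_2-W_1$. While $S_1>0$ and $M>W_0$, three facts hold.

- Where $\Gamma<0$, (C1) gives $\dot\Gamma\ge\lambda_1^--\rho_2\lambda_2^->0$. So $\Gamma\ge0$ persists.
- Where $S_2<0$, we have $\dot\Gamma>0$, hence $\Gamma>0$ and $\dot S_2=x_1$. So $S_2\ge0$ is reached by time $\eta/x_1$ and persists.
- After that, where $\Gamma>0$, (C1) gives $\dot\Gamma=\rho_1\lambda_1^--\lambda_2^-<0$.

Thus by time $O(\eta)$ the path has either reached $M=W_0$ or entered the set of ties with $S_1,S_2\ge0$. The same facts, applied to whichever $S_i$ is positive, keep it in that set until $M=W_0$. Meanwhile $|S|=Z$ is constant and $\dot M\le-c$. By (C1), neither level leads alone on an interval.

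If $M=W_0$ at some time in $[0,1]$, then at the first such time the path is within $O(\eta)$ of $\Sigma_0$. For small $\eta$, Steps 1 and 2 then give (a). Otherwise (b) holds.

**Step 4.** There are $L,\varepsilon',\delta_1,R_0$ with the following property for $\delta\le\delta_1$. Suppose the play starts at a critical state with $|S|=R\ge R_0$, and for $LR$ rounds stays in $\mathcal N_{\varepsilon'}$ with noise variation at most $\varepsilon'R$. Then within these rounds it has a handover at a critical state, of one of two kinds.

- **(a′)** $S\in\mathcal C_-$ and $|S|\ge2R$.
- **(b′)** The start was outside $\mathcal C_-$, at least $R/2$ rounds have passed, level 0 has not led, and $M$ has fallen by at least 1.

Otherwise, by Lemma 5, a sequence of counterexamples converges to a fluid path satisfying (a) or (b). At the tie in (a), $W_1-W_2$ changes sign while $M>W_0$, so the approximating trajectories have a handover nearby. In (b) they have one near time $3/4$. These handovers satisfy (a′) and (b′) respectively, a contradiction.

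Now fix $\delta$ and iterate. By Azuma's inequality, the noise variation in a stage of scale $R$ is at most $\min(\varepsilon',\delta/8)R$, except with probability $Ce^{-c_\delta R}$ for some $c_\delta>0$.

A stage (b′) starts with $R/2\le Z\le R$. During it $Z$ has drift at least $\delta$ per round, so $Z$ gains at least $\delta R/4$. The scales thus grow geometrically, and for large $R_1$ all the noise bounds hold with probability at least $1/2$.

Suppose they hold and the play stays in $\mathcal N_{\varepsilon'}$. Since $M\ge0$, a stage (a′) eventually occurs, and all later stages are of that kind. Their scales $R_k$ and starting times $t_k$ satisfy $R_{k+1}\ge2R_k$ and $t_{k+1}-t_k\le LR_k$. Hence $\liminf R_k/t_k\ge1/L$, and the play leaves $\mathcal N_{\varepsilon_1}$ for $\varepsilon_1=\min(\varepsilon',1/(3L))$. ∎

### C. Proof of Lemma 3

By Azuma's inequality and a union bound, the following holds except with probability $O(1/R)$.

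- **(T1)** Over any $n\ge R^{0.01}$ consecutive rounds of the window, each noise martingale changes by at most $n^{0.51}$.

**Step 1.** An *approach* begins whenever none is in progress, the state is in $\mathcal N_\varepsilon$, an active level $i$ leads, and
$$S_i>R^{3/4},\qquad S_j<-R^{3/4},\qquad R^{1/2}\le W_i-W_j\le2R^{1/2}.$$
It ends at the next change of leader.

Let it begin at time $t$, so that $R^{3/4}\le\varepsilon t$. For $R^{3/4}$ rounds the signs of $S_i,S_j$ cannot change. By (3), each signal $i$ lowers $u_i$ by $(c_i+O(\varepsilon))/(q_it)$, and each signal $j$ raises $u_j$ by $(r_j-c_j+O(\varepsilon))/(q_jt)$.

The leader is then determined by the numbers $(g,n)$ of new signals $i$ and $j$. The set $\mathcal R$ of pairs at which $i$ leads is closed downwards and lies in $\{g+n\le CR^{1/2}\}$. The walk $(g,n)$ leaves $\mathcal R$ within $R^{3/4}$ rounds, except with probability $e^{-cR^{3/4}}$. Until then it is a directed walk with $i$-step probability $\psi=(b_i+p)/(b_i+b_j+p)$. Such a walk visits $(g,n)\in\mathcal R$ with probability
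$$f(g,n)=\binom{g+n}{n}\psi^g(1-\psi)^n.$$

**Step 2.** For each $n$ there is at most one point $(g,n)$ from which an $i$-step is a drop. It has $g+n\ge cR^{1/2}$, and there $u_i-u_j$ is at most one $i$-step.

Let $m_0$ be the largest integer strictly below the left side of (C2). For small $\varepsilon,\delta$, one $j$-step exceeds $m_0$ $i$-steps. So a $j$-step from any of the points $(g-k,n)$, $0\le k<m_0$, is an overtaking.

If $|g/(g+n)-\psi|\le R^{-1/8}$, then $f(g-k,n)=(1+o(1))f(g,n)$. The remaining drop points have total probability $O(e^{-R^{1/5}})$ by Hoeffding's inequality. Conditionally on the start of the approach,
$$\Pr(\text{drop})\le(1+o(1))\frac{b_i+p}{m_0b_j}\Pr(\text{overtaking})+O(e^{-R^{1/5}}).$$

By (C2), $\frac{b_i+p}{m_0b_j}\ln(1/\rho_j)<\ln(1/\rho_i)$. A first-order expansion of the exponential therefore gives small constants $c',c''>0$ such that each approach satisfies
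$$\mathbb E\exp\big[-c''(\text{score}-c'\mathbf 1\{\text{handover}\})\big]\le1+O(e^{-R^{1/5}}).$$
Here an approach that does not end in a handover scores zero.

Let $\Lambda'$ and $J'$ be the total score and number of handovers of the approaches begun in the window. There are at most $R^2$ of these. Successive conditioning and Markov's inequality give $\Lambda'\ge c'J'-\ln R$, except with probability $O(R^{-c''})$.

**Step 3.** Work on $\mathcal Q$ and (T1), and consider a handover later than $t_0+R^{0.9}$. By (5), for one labeling we have $S_i>R^{3/4}$ and $S_j<-R^{3/4}$ during the preceding $R^{0.9}$ rounds. In these rounds $u_i$ does not increase and $u_j$ does not decrease. So the handover is from $i$ to $j$, and $i$ led throughout. The gap $W_i-W_j$ falls from at least $cR^{0.9}$ to $O(1)$ in bounded steps, so the handover ends an approach.

By the same monotonicity, at most one handover occurs before $t_0+R^{0.9}$. At most one approach is unfinished when the window closes. Hence $\Lambda=\Lambda'+O(1)$ and $J=J'+O(1)$.

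Lemma 2 gives $\Lambda\le9\ln R$ except with probability $O(1/R)$. The lemma follows with $C_0=11/c'$. ∎

### D. Proof of Lemma 4

Define $E_i$ as in Lemma 6, now with the actual $p$ and the actual $V_i$. The corresponding period is
$$P_i=\omega_iE_i,\qquad\omega_i=\frac{p}{c_i(1-a_i)x_i(p-x_i)}.$$
Let $X_i$ be the martingale with increments $-q_i\xi_i(I_i-\pi_i)/\pi_i$, which is a linear combination of the noise. Suppose $V_1,V_2$ are not both positive, so that $\pi_i=b_i+p\mathbf 1\{V_i>0\}$. Then (3) gives
$$\Delta E_i=\Delta X_i\tag{10}$$
in every round that changes neither $\mathbf 1\{S_i<0\}$ nor $\mathbf 1\{V_i>0\}$. In other rounds the two sides differ by $O(1)$.

Put $X=\omega_1X_1-\omega_2X_2$. Signals 0 and 1 give increments of $X$ that differ by at least $c$, so its conditional variances are bounded below. By optional stopping, $X$ moves by more than $R^{0.7}$ within $CR^{1.4}$ rounds with probability at least $1/2$. Thus, except with probability $O(1/R)$, we have (T1) and also:

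- **(T2)** Over any $R^{1.45}$ consecutive rounds of the window, $X$ oscillates by more than $R^{0.7}$.

**Claim.** Fix $\eta'>0$. For small $\varepsilon,\delta$ and large $R$, the following holds on $\mathcal Q$, (T1) and (T2). If $G=B\le R^{1.01}$ at a time $t\in[t_0,t_0+R^{1.9}]$, then the next handover time $\tau$ satisfies
$$\tau\le t+R^{1.5},\qquad Z(\tau)\le Z(t)+\eta'B.$$

The claim implies the lemma. By (5), $G\le2Z/\zeta$ at handovers. So $Z\le(1+\eta')R$ at the first handover, and $Z$ grows by a factor of at most $1+2\eta'/\zeta$ from each handover to the next. Take $\eta'=\zeta/(400C_0)$. Then $G=O(R^{0.005})R$ at the first $\lfloor C_0\ln R\rfloor+1$ handovers, and all of them occur before $t_0+R^{1.9}$.

To prove the claim, take counterexamples with $\varepsilon,\delta\to0$ and $R\to\infty$. Lemma 5 gives a fluid limit at scale $B$ from time $t$. Constants below may depend on this limit.

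**Step 1.** If $(\tau-t)/B$ is bounded along a subsequence, both conclusions hold there, since $Z$ is nonincreasing in the limit. So $(\tau-t)/B\to\infty$.

The limit then has a single leader on each component of $\{M>W_0\}$. No active level leads forever, so $W_0$ is finite and Lemma 6 applies. Its range $s>0$ satisfies
$$\bar asB\le Z(t)+o(B).\tag{11}$$
Choose $t'=t+O(B)$ in the middle of an on-phase of the periodic orbit. Let $t''$ be the first later time with $V_1,V_2>0$, capped at $t'+R^{1.5}/2$. A handover requires $V_1,V_2>0$ just before or just after it, so $\tau\ge t''$.

**Step 2.** Before $t''$, consider a phase of level $i$, meaning a maximal stretch on which $\mathbf 1\{V_i>0\}$ is constant. Suppose it begins with $E_i$ of order $B$.

By (T1), $S_i$ moves at the constant velocity $p-x_i$ or $-x_i$, with error $O(n^{0.51}+R^{0.01})$ over $n$ rounds. Its sign changes are confined to one stretch of $O(R^{0.01})$ rounds, before and after which $V_i$ is monotone. The phase lasts $O(B)$ rounds. By (10), $E_i-X_i$ changes by $O(R^{0.01})$ during it, and so $E_i$ changes by $O(B^{0.51})$. A complete phase begins and ends with $V_i=O(1)$, which fixes the distance traveled by $S_i$. Hence a full turn of two phases takes $P_i+O(B^{0.51})$ rounds.

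Over $R^{1.5}$ rounds, $X_i$ changes by $O(R^{0.77})$ and $E_i-X_i$ by $O(R^{0.51})$. Induction over phases gives $E_i=(1+o(1))E_i(t')$ on $[t',t'']$. In particular $P_1/P_2\to1$. The on-phases of the two levels are disjoint, so they must alternate.

**Step 3.** Suppose the cap is reached. From any time in $[t',t'+R^{1.45}]$, follow the next $k=\lceil R^{0.34}\rceil$ turns of each level. This takes $O(R^{1.35})$ rounds, during which each $P_i$ changes by $O(R^{0.69})$. By alternation, the two total durations differ by $O(B)$. Therefore
$$|P_1-P_2|=O(B/k+R^{0.69})=O(R^{0.69})$$
throughout $[t',t'+R^{1.45}]$. On that interval $P_1-P_2-X$ changes by $O(R^{0.51})$. So $X$ oscillates by only $O(R^{0.69})$, contradicting (T2).

**Step 4.** Hence at $t''$ some $V_j$ has just become positive while $V_i>0$. There $S_j=-a_jsB+o(B)$ and $S_i\le(1-a_i)sB+o(B)$. By (11), $Z(t'')\le Z(t)+o(B)$.

From $t''$ until the handover, $S_j$ drifts downwards and stays negative. So $V_j$ stays positive and level $i$ leads. This lasts $O(B)$ rounds, since $V_i$ would otherwise become negative. Thus $\tau=t''+O(B)\le t+R^{1.5}$. The drift of $Z$ is at most $O(\delta)$, so $Z(\tau)\le Z(t)+o(B)$. This contradicts the choice of counterexamples and proves the claim. ∎
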